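\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\F}{\mathcal F}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[Growth error bound and KL conditions]
{On the equivalence of growth error bound and Kurdyka-{\L}ojasiewicz conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

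\begin{abstract}
The Kurdyka-{\L}ojasiewicz (KL) condition is known to imply a growth error bound condition. For convex functions we turn this implication into a sharp two-sided result. We first show that an integrated KL condition along proximal paths is necessary and sufficient for the error bound. Then, for every compact convex solution set in $\RR^n$ and every growth function, we determine the best desingularizing function that can be guaranteed, up to a factor depending only on $n$. This yields a necessary and sufficient integral test for the error bound to imply the KL condition. As an application, for a $q$-dimensional solution set $S$ and $n\ge2$, the bound $f-\min f\ge \exp(-d(\cdot,S)^{-\alpha})$ forces the KL condition exactly when $\alpha<\frac{n+1}{n-1}$ if $q\le1$, when $\alpha<\frac{n}{n-1}$ if $q=2$, and when $\alpha<1$ if $q\ge3$. In all other cases there are $C^\infty$ convex counterexamples.
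\end{abstract}

\maketitle

\section{\bf Introduction}

Consider the minimization problem
\begin{align}\label{mp}
\min_{x\in X} f(x)
\end{align}
for a proper, lower semi-continuous, convex function $f:X\to(-\infty,\infty]$ on a Hilbert space $X$. We suppose that its solution set $S$ is nonempty and normalize $\min f=0$. Convergence rates of algorithms for (\ref{mp}) are usually derived from one of two regularity conditions. To state them, for $0<\eta<\infty$ let $\K(0,\eta)$ be the set of concave functions $\varphi\in C[0,\eta)\cap C^1(0,\eta)$ with $\varphi(0)=0$ and $\varphi'>0$. The \emph{growth error bound condition} at $\bar x\in S$ asks that
\begin{align}\label{GEB}
d(x,S)\le\varphi(f(x)),\quad\forall x\in B_r(\bar x)\cap\{f<\eta\}
\end{align}
for some open ball $B_r(\bar x)$, some $\eta$ and some $\varphi\in\K(0,\eta)$. The \emph{Kurdyka-{\L}ojasiewicz (KL) condition} at $\bar x$ asks that
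\begin{align}\label{KL}
\psi'(f(x))\,d(0,\partial f(x))\ge1,\quad\forall x\in B_r(\bar x)\cap\{0<f<\eta\}
\end{align}
for some $r$, $\eta$ and some desingularizing function $\psi\in\K(0,\eta)$.

Jin \cite[Theorems 2.1 and 2.4]{J2023} used the proximal point algorithm to show that (\ref{KL}) implies (\ref{GEB}) with $\varphi=2\psi$, and extended this to nonconvex functions. The factor $2$ is known to be removable; see \cite[Theorem 5]{BNPS2017} for convex functions and \cite{AC2017} for functions on complete metric spaces. The example $f(x)=\|x\|$ shows that the constant cannot be lowered further. These results are one-sided, however. They do not say how much of the hypothesis is needed, how much is lost in the conclusion, or when the implication is an equivalence.

Two sufficient conditions for equivalence are available. If $s\varphi'(s)\ge c\varphi(s)$ for some $c>0$, then (\ref{GEB}) implies (\ref{KL}) with $\psi=\varphi/c$ (\cite[Theorem 5]{BNPS2017}). More generally, Bolte, Daniilidis, Ley and Mazet \cite[Theorem 30]{BDLM2010} proved that one may take
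\begin{align}\label{Dini}
\psi(t)=\int_0^t\frac{\varphi(s)}{s}\,ds
\end{align}
whenever this integral is finite. Some restriction is needed, since there are convex functions on $\RR^2$ of class $C^2$ (\cite{BDLM2010}), and of class $C^k$ for any finite $k$ (\cite{BP2022}), which violate the KL condition. The smallest desingularizing function of an individual $f$ is described in \cite{WW2022} in terms of $\partial f$. To our knowledge, the finiteness of (\ref{Dini}) has remained the best criterion in terms of growth alone.

In this paper we settle the three questions above for convex functions, the last two in $\RR^n$. We first replace the inequality of \cite[Theorem 2.1]{J2023} by an identity, which shows that an integrated form of (\ref{KL}) is necessary and sufficient for (\ref{GEB}). We then prove our main results, Theorems \ref{thm:upper} and \ref{thm:lower}. They state that, for every compact convex $S\subset\RR^n$ and every $\varphi$, the best desingularizing function which the error bound guarantees is comparable to
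\begin{align}\label{I0}
\int_0^{\varphi(t)}\min\Big\{\ell_t(r),\ \ell_t(r)^{\frac{n-1}{n+1}}\,\omega_S(r)^{\frac2{n+1}}\Big\}\,dr,
\qquad \ell_t(r):=1+\log_2\frac{t}{\varphi^{-1}(r)},
\end{align}
with constants depending only on $n$. Here $\omega_S(r)$ is a covering number of the boundary of $S$, equal to $1$ when $S$ is a point. In particular, the error bound forces the KL condition if and only if (\ref{I0}) is finite. The first entry of the minimum corresponds to (\ref{Dini}), and the second is the gain from finite dimension.

As an application, we obtain an explicit test in terms of $n$ and $\dim S$. It shows that the finiteness of (\ref{Dini}) can be weakened exactly when $\dim S\le2$. For instance, for a convex function on the plane with unique minimizer $0$, the bound $f(x)\ge\exp(-\|x\|^{-\alpha})$ forces the KL condition if and only if $\alpha<3$, whereas (\ref{Dini}) covers $\alpha<1$.

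\section{\bf Integrated KL condition characterizes growth error bound condition}

We begin with an elementary formula for the distance to the solution set. Throughout the paper we write $K_t:=\{f\le t\}$. Convexity gives
\begin{align}\label{Kconv}
\theta K_s+(1-\theta)K_t\subset K_{\theta s+(1-\theta)t},\quad s,t\ge0,\ \theta\in[0,1].
\end{align}

\begin{theorem}\label{thm:id}
Let $f:X\to(-\infty,\infty]$ be proper, lower semi-continuous and convex with $\min f=0$, and let $0<f(x)<\infty$. For $0<t<f(x)$ let $x_t$ be the projection of $x$ onto $K_t$. Then $f(x_t)=t$, and $\partial f(x_t)$ contains a positive multiple $\xi_t$ of $x-x_t$. For any such choice of $\xi_t$,
\begin{align}\label{id}
d(x,S)=\int_0^{f(x)}\frac{dt}{\|\xi_t\|}.
\end{align}
Consequently, if $\psi\in\K(0,\eta)$ and $f(x)<\eta$, then $d(x,S)\le\psi(f(x))$ if and only if
\begin{align}\label{IKL}
\int_0^{f(x)}\Big(\psi'(t)-\frac1{\|\xi_t\|}\Big)dt\ge0 .
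\end{align}
In particular, (\ref{KL}) implies (\ref{GEB}) with $\varphi=\psi$ and the same $r$ and $\eta$.
\end{theorem}

\begin{proof}
By (\ref{Kconv}), $e(s):=d(x,K_s)$ is finite, convex and nonincreasing on $[0,\infty)$, and so is $v:=e^2/2$. Take $-\tau\in\partial v(t)$. Since $v(f(x))=0<v(t)$, we have $\tau>0$. For any $z$ with $f(z)<\infty$,
$$
\tfrac12\|x-z\|^2+\tau f(z)\ge v(f(z))+\tau f(z)\ge v(t)+\tau t\ge\tfrac12\|x-x_t\|^2+\tau f(x_t).
$$
Taking $z=x_t$ gives $f(x_t)=t$. The inequality also shows that $x_t$ is the proximal point of $x$ with parameter $\tau$, so that $(x-x_t)/\tau\in\partial f(x_t)$.

For $s\ge0$ and $z\in K_s$ we have
$$
\|\xi_t\|\|x-z\|\ge\ip{\xi_t}{x-x_t}+\ip{\xi_t}{x_t-z}\ge\|\xi_t\|e(t)+t-s.
$$
Thus $-1/\|\xi_t\|\in\partial e(t)$, and $e'(t)=-1/\|\xi_t\|$ for all but countably many $t$. As $t\to0$, the bounded family $x_t$ has a weak cluster point, which lies in $S$. Hence $e(0)\le\lim_{t\to0}e(t)\le e(0)$. Integrating $e'$ over $(0,f(x))$ gives (\ref{id}), and (\ref{IKL}) follows.

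Finally, $\|x_t-\bar x\|\le\|x-\bar x\|$ because $\bar x\in K_t$. For $x\in B_r(\bar x)$, condition (\ref{KL}) therefore makes the integrand in (\ref{IKL}) nonnegative.
\end{proof}

By (\ref{id}), the error bound controls $1/\|\xi_t\|$ along each proximal path separately. The KL condition controls the worst path at each level, and that path may change from one level to the next. We now measure how often it can change.

\section{\bf Chains near a convex set}

In this section and the next, $S\subset\RR^n$ is a nonempty compact convex set, and $\bd S$ is its boundary in $\RR^n$. Thus $\bd S=S$ when $\dim S<n$. We denote the closed unit ball by $B$, the volume of a set $A$ by $|A|$, and its support function by $h_A(u):=\sup_{x\in A}\ip ux$. We put
$$
S_r:=S+rB,\qquad p:=\frac{n+1}2 .
$$
The letters $c$ and $C$ stand for positive constants depending only on $n$.

For $y\in S_r$ let
$$
T_r(y):=\{v\in\RR^n: y+v\in S_r\text{ and }y-v\in S_r\}.
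$$
This set is compact, convex and symmetric, and it contains $rB$ when $y\in S$. Its translate $y+T_r(y)$ is a Macbeath region of $S_r$ (\cite{ELR1970,M1952}). We will use the standard fact that, for $0\le\theta<1$,
\begin{align}\label{Mac}
z\in y+\theta T_r(y)\quad\Longrightarrow\quad(1-\theta)T_r(y)\subset T_r(z)\subset(1+\theta)T_r(y).
\end{align}
The first inclusion holds because $z+(1-\theta)T_r(y)\subset y+T_r(y)$. For the second, write $z=y+\theta w$ with $w\in T_r(y)$ and use
$y\pm\frac{v}{1+\theta}=\frac1{1+\theta}(z\pm v)+\frac{\theta}{1+\theta}(y-w)$.

\begin{definition}
{\it Let $r>0$.
\begin{enumerate}[leftmargin=0.9cm]
\item[\emph{(i)}] $\omega_S(r)$ is the least number of sets $y+\frac12T_r(y)$, $y\in\bd S$, that cover $\bd S$.
\item[\emph{(ii)}] A chain of length $N$ in $S_r$ is a sequence $(x_k,u_k,\delta_k)$, $1\le k\le N$, with $x_k\in S_r$, $\|u_k\|=1$, $\delta_k>0$ and
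\begin{align}\label{chain}
\ip{u_k}{x_k-y}\ge\delta_k,\quad\forall y\in S\cup\{x_j:j>k\}.
\end{align}
It is called $r$-regular with gap $\delta$ if, for every $k$, we have $\delta_k=\delta$, $x_k\in S_{r/10}$, and the inequality in (\ref{chain}) also holds for all $y\in S_{r/40}$.
\end{enumerate}}
\end{definition}

The function $\omega_S$ is finite and nonincreasing, and $\omega_S(r)=1$ for $r\ge2\diam S$. Every subsequence of a chain is a chain. Chains are a variant of the convexly separated sequences of \cite{AMST2004}, and coverings by Macbeath regions are a familiar tool in polytope approximation (\cite{AFM2017}). The next lemma bounds the size of a chain in terms of $\omega_S$.

\begin{lemma}\label{lem:up}
If $0<s\le r$, then every chain in $S_s$ satisfies
$$
\sum_k\delta_k^p\le C\,s\,r^{p-1}\omega_S(r).
$$
\end{lemma}

\begin{proof}
Let $y_k$ be the projection of $x_k$ onto $S$. By (\ref{chain}) we have $\delta_k\le\|x_k-y_k\|\le s$, and in particular $y_k\in\bd S$. After splitting the chain into $\omega_S(r)$ subsequences, it suffices to prove $\sum_k\delta_k^p\le Csr^{p-1}$ when all $y_k$ lie in one set $y+\frac12T$, where $y\in\bd S$ and $T=T_r(y)$. We may assume $y=0$.

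Since $y_k+\frac12T\subset T\subset S_r$, we have
$$
\ip{u_k}{y_k}+\tfrac12h_T(u_k)\le h_S(u_k)+r\le\ip{u_k}{x_k}+r\le\ip{u_k}{y_k}+2r,
$$
so $h_T(u_k)\le4r$. By John's theorem \cite{John1948} there is an ellipsoid $E$ centered at $0$ with $T\subset E\subset\sqrt n\,T$. Then $rB\subset E$ and $r\le h_E(u_k)\le4\sqrt n\,r$. Consider the caps
$$
A_k:=x_k+\{v\in E:\ip{u_k}{v}>h_E(u_k)-\delta_k\}.
$$
An affine map taking $x_k+E$ to $B$ takes $A_k$ to a cap of height $h=\delta_k/h_E(u_k)\le1$. This cap contains a cone of height $h$ and base radius $\sqrt h$, apart from its base. Hence
\begin{align}\label{cap}
|A_k|\ge c\,(\delta_k/r)^p|E|.
\end{align}

By (\ref{chain}), $A_k$ meets neither $S+E$ nor $x_j+E$ for $j>k$. So the $A_k$ are pairwise disjoint, and they are disjoint from the convex set $W:=(S\cap T)+E$, which satisfies $E\subset W\subset2E$. Moreover,
$$
A_k\subset y_k+sB+E\subset W+\frac srE\subset\Big(1+\frac sr\Big)W.
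$$
Therefore $\sum_k|A_k|\le((1+s/r)^n-1)|W|\le C(s/r)|E|$. Together with (\ref{cap}) this proves the lemma.
\end{proof}

To construct long chains we will order points by the values of a self-concordant barrier. The existence of such a barrier is proved in \cite[Theorem 2.5.1]{NN1994}, and the properties listed below can be found in \cite[Theorems 4.1.3, 4.1.5, 4.1.7, 4.2.4 and 4.2.5]{N2004}.

\begin{lemma}\label{lem:bar}
There is $\nu\ge1$, depending only on $n$, such that every nonempty bounded open convex set $\Omega\subset\RR^n$ carries a function $F\in C^3(\Omega)$ with positive definite Hessian and the following properties. For $x\in\Omega$ put $\|v\|_x^2:=\ip{\nabla^2F(x)v}{v}$, $E_x:=\{v:\|v\|_x\le1\}$ and $R:=\nu+2\sqrt\nu$. Then
\begin{enumerate}[leftmargin=0.9cm]
\item[\emph{(a)}] $x+E_x\subset\overline\Omega$;
\item[\emph{(b)}] $\ip{\nabla F(x)}{y-x}\le\nu$ for all $y\in\overline\Omega$;
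\item[\emph{(c)}] if $y\in\overline\Omega$ and $\ip{\nabla F(x)}{y-x}\ge0$, then $y-x\in RE_x$;
\item[\emph{(d)}] $F(y)\ge F(x)+\ip{\nabla F(x)}{y-x}+\|y-x\|_x-\log(1+\|y-x\|_x)$ for all $y\in\Omega$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:low}
There is $c_0\in(0,1/40]$, depending only on $n$, such that for $r>0$ and $0<\delta\le c_0r$ there is an $r$-regular chain with gap $\delta$ and length at least $c_0\,\omega_S(r)(r/\delta)^p$.
\end{lemma}

\begin{proof}
Choose a maximal family $y_1,\dots,y_M\in\bd S$ such that the sets $y_i+\frac15T_i$, where $T_i:=T_r(y_i)$, are pairwise disjoint. The family is finite since these sets lie in $S_r$ and contain balls of radius $r/5$. For any $y\in\bd S$, the set $y+\frac15T_r(y)$ meets some $y_i+\frac15T_i$ at a point $z$. By (\ref{Mac}) we have $\frac45T_r(y)\subset T_r(z)\subset\frac65T_i$, and so $y\in y_i+(\frac15+\frac3{10})T_i$. Thus $M\ge\omega_S(r)$.

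We first specify a compact set from which the chain will be selected. Put
$$
\rho:=\frac r{10},\qquad \ep:=\frac1{8(1+R)},\qquad g:=\rho-d(\cdot,S),\qquad\Omega:=\{g>0\}.
$$
The function $g$ is concave and $\overline\Omega=S_\rho$. Let $e_i$ be an outer unit normal to $S$ at $y_i$, and set
$$
z_i:=y_i+(1-2\ep)\rho e_i,\qquad P_i:=z_i+\frac\ep{20}T_i,\qquad P:=\bigcup_{i=1}^MP_i .
$$
Since $z_i\in y_i+\frac1{10}T_i$, we have $P_i\subset y_i+\frac15T_i$, so the $P_i$ are disjoint. For $v\in T_i$ we have $z_i\pm\frac12v\in S_r$. The convexity of $d(\cdot,S)$ then gives $g(z_i\pm\frac\ep{20}v)\ge g(z_i)-\ep\rho$. The average of these two values of $g$ is at most $g(z_i)=2\ep\rho$. Consequently
\begin{align}\label{depth}
\ep\rho\le g\le3\ep\rho\quad\text{on }P.
\end{align}

Let $F$ be given by Lemma \ref{lem:bar} and let $x\in P$. By (\ref{depth}), $x+\ep\rho B\subset\overline\Omega$. Using (b), and applying (c) to one of the points $x\pm v$ for $v\in\ep\rho B$, we obtain
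\begin{align}\label{gradF}
\|\nabla F(x)\|\le\frac\nu{\ep\rho},\qquad\ep\rho B\subset RE_x .
\end{align}
Suppose that $y\in\overline\Omega$ and $\ip{\nabla F(x)}{y-x}\ge0$. By (c) and (a), the point $y':=x-(y-x)/R$ lies in $\overline\Omega$. Since $x=(y+Ry')/(1+R)$, concavity gives $g(y)\le(1+R)g(x)<\rho/2$. It follows that $\ip{\nabla F(x)}{y-x}<0$ for all $y\in S_{r/20}$. Hence $u(x):=\nabla F(x)/\|\nabla F(x)\|$ is well-defined and
\begin{align}\label{sep}
\ip{u(x)}{x-y}\ge r/40\ge\delta,\quad\forall x\in P,\ y\in S_{r/40}.
\end{align}

We now select the chain. Put $Q_1:=P$. As long as the compact set $Q_k$ is nonempty, let $x_k$ maximize $F$ over $Q_k$, let $u_k:=u(x_k)$, and put
$$
Q_{k+1}:=\{y\in Q_k:\ip{u_k}{x_k-y}\ge\delta\}.
$$
The selected points are at mutual distances at least $\delta$, so the process stops after some number $N$ of steps. By (\ref{sep}) it produces an $r$-regular chain with gap $\delta$. The sets $A_k:=Q_k\setminus Q_{k+1}$ form a partition of $P$.

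It remains to bound $N$ from below. Let $y\in A_k$ and $\sigma:=\|y-x_k\|_{x_k}$. Since $F(y)\le F(x_k)$, (d) and (\ref{gradF}) give
$$
0\le\sigma-\log(1+\sigma)\le\ip{\nabla F(x_k)}{x_k-y}\le C\delta/r .
$$
If $c_0$ is small enough, it follows that $\sigma\le C\sqrt{\delta/r}\le\frac12$ and $0\le\ip{u_k}{x_k-y}<\delta$. An affine map taking $x_k+E_{x_k}$ to $B$ therefore takes $A_k$ into the intersection of a ball of radius $C\sqrt{\delta/r}$ with a slab of width $\delta/h_{E_{x_k}}(u_k)$. This width is at most $C\delta/r$ by (\ref{gradF}). Thus
$$
|A_k|\le C(\delta/r)^p|E_{x_k}|.
$$
If $y\in A_k\cap P_i$, then $y+\frac12E_{x_k}\subset x_k+E_{x_k}\subset S_r$. By (\ref{Mac}) we get $\frac12E_{x_k}\subset T_r(y)\subset\frac65T_i$, and so $|E_{x_k}|\le3^n|T_i|$. Therefore
$$
M\Big(\frac\ep{20}\Big)^n=\sum_{k=1}^N\sum_{i=1}^M\frac{|A_k\cap P_i|}{|T_i|}
\le3^n\sum_{k=1}^N\frac{|A_k|}{|E_{x_k}|}\le CN\Big(\frac\delta r\Big)^p .
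$$
Since $M\ge\omega_S(r)$, the result follows after decreasing $c_0$ if necessary.
\end{proof}

For $a\ge0$ and $b\ge1$ we define
$$
G(a,b):=\min\{a,\ a^{1-1/p}b^{1/p}\},\qquad G(0,b):=0 .
$$
This function is nondecreasing in both variables. It is concave, and hence subadditive, in $a$. For $\theta\ge1$ it satisfies $G(\theta a,b)\le\theta G(a,b)$ and $G(a,\theta b)\le\theta^{1/p}G(a,b)$. Also $G(a,b)\ge1$ when $a\ge1$.

\begin{proposition}\label{prop}
Let $r>0$ and let $N\ge1$ be an integer.
\begin{enumerate}[leftmargin=0.9cm]
\item[\emph{(i)}] Every chain of length $N$ in $S_r$ satisfies $\sum_k\delta_k\le CrG(N,\omega_S(r))$.
\item[\emph{(ii)}] There is an $r$-regular chain of length $N$ with gap $c_0rG(N,\omega_S(r))/N$.
\item[\emph{(iii)}] $\omega_S(s)\le C(r/s)^{p-1}\omega_S(r)$ for $0<s\le r$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (i) follows from $\delta_k\le r$, H\"older's inequality and Lemma \ref{lem:up} with $s=r$. The gap in (ii) equals $c_0r\min\{1,(\omega_S(r)/N)^{1/p}\}$. For this gap Lemma \ref{lem:low} gives a chain of length at least $c_0^{1-p}N\ge N$, and we keep its first $N$ terms. For (iii), Lemma \ref{lem:low} provides a chain in $S_s$ with $\sum_k\delta_k^p\ge c_0\,\omega_S(s)s^p$, to which we apply Lemma \ref{lem:up}.
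\end{proof}

\section{\bf When growth error bound condition implies KL condition}

Given $\varphi\in\K(0,\eta)$, let $\F(S,\varphi)$ be the class of proper, lower semi-continuous, convex functions $f$ on $\RR^n$ such that $\min f=0$, $\arg\min f=S$ and
$$
d(x,S)\le\varphi(f(x))\quad\text{whenever }f(x)<\eta .
$$
We say that $\psi\in\K(0,\eta)$ \emph{desingularizes} $f$ if the inequality in (\ref{KL}) holds on all of $\{0<f<\eta\}$. Local conditions and unbounded solution sets will be treated in Theorem \ref{thm:dim}.

With $\ell_t$ as in (\ref{I0}), we put
$$
I(t):=\int_0^{\varphi(t)}G(\ell_t(r),\omega_S(r))\,dr,\qquad0<t<\eta .
$$
The integrand is nonincreasing and at least $1$. Hence $I(t)\ge\varphi(t)$ and, with $r_i:=4^{-i}\varphi(t)$,
\begin{align}\label{disc}
\frac13I(t)\le\sum_{i=1}^\infty r_i\,G(\ell_t(r_i),\omega_S(r_i))\le\frac43I(t).
\end{align}
Changing $t$ changes $\ell_t$ by a constant, so $I$ is either finite everywhere or infinite everywhere.

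\begin{theorem}\label{thm:upper}
If $I$ is finite, then every $f\in\F(S,\varphi)$ is desingularized by some $\psi\in\K(0,\eta)$ satisfying
$$
\psi(t)\le C\,I(t),\quad\forall t\in(0,\eta),
$$
where $C$ depends only on $n$.
\end{theorem}

\begin{proof}
As in \cite{BDLM2010}, we work with Hausdorff distances between sublevel sets. For $0<t<\eta$ the set $K_t\subset S_{\varphi(t)}$ is compact, and we put
$$
D(t):=\max_{x\in K_t}d(x,K_{t/2})=\max_{\|u\|=1}\big(h_{K_t}(u)-h_{K_{t/2}}(u)\big).
$$
For each unit vector $u$, the function $t\mapsto h_{K_t}(u)-h_S(u)$ is nondecreasing, concave by (\ref{Kconv}), and lies between $0$ and $\varphi(t)$. It is therefore Lipschitz on each interval $[a,\eta)$, $a>0$, with constant $\varphi(a)/a$, and its slope over $[t/2,t]$ is nonincreasing in $t$. Thus $D(t)/t$ is continuous and nonincreasing. Define
$$
\psi(t):=\varphi(t)+2\int_0^t\frac{D(s)}s\,ds .
$$
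Let $f(x)=t\in(0,\eta)$ and $\xi\in\partial f(x)$, and let $y$ be the projection of $x$ onto $K_{t/2}$. Then
$$
t/2\le f(x)-f(y)\le\ip{\xi}{x-y}\le\|\xi\|D(t).
$$
So, once $\psi$ is shown to be finite, it belongs to $\K(0,\eta)$ and desingularizes $f$.

Fix $t$ and put $t_k:=2^{-k}t$. By monotonicity, $\int_0^tD(s)s^{-1}ds\le\sum_{k\ge1}D(t_k)$. When $D(t_k)>0$, let $x_k\in K_{t_k}$ be a point farthest from $K_{t_{k+1}}$, let $y_k$ be its projection onto $K_{t_{k+1}}$, and let $u_k:=(x_k-y_k)/D(t_k)$. Then
\begin{align}\label{lev}
\ip{u_k}{x_k-y}\ge D(t_k),\quad\forall y\in K_{t_{k+1}} .
\end{align}
For $i\ge1$ let
$$
J_i:=\{k\ge1: D(t_k)>0\text{ and }r_i<\varphi(t_k)\le r_{i-1}\}.
$$
If $k\in J_i$, then $2^{-k}t>\varphi^{-1}(r_i)$, so $J_i$ has at most $\ell_t(r_i)$ elements. By (\ref{lev}), the triples $(x_k,u_k,D(t_k))$, $k\in J_i$, form a chain in $S_{r_{i-1}}$. Proposition \ref{prop}(i) and the monotonicity of $\omega_S$ give
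$$
\sum_{k\in J_i}D(t_k)\le Cr_i\,G(\ell_t(r_i),\omega_S(r_i)).
$$
Summing over $i$ and using (\ref{disc}) and $\varphi\le I$ completes the proof.
\end{proof}

Next we show that Theorem \ref{thm:upper} is sharp for every choice of $S$, $\varphi$ and $t$. The idea of cutting one small piece off the sublevel set at each level comes from the planar counterexample in \cite{BDLM2010}. Here the pieces are supplied by Proposition \ref{prop}(ii).

\begin{theorem}\label{thm:lower}
For every nonempty compact convex $S\subset\RR^n$, every $\varphi\in\K(0,\eta)$ and every $t\in(0,\eta)$ there is a real-valued $f\in\F(S,\varphi)$ with the following properties.
\begin{enumerate}[leftmargin=0.9cm]
\item[\emph{(i)}] Every $\psi$ that desingularizes $f$ satisfies $\psi(t)\ge c\,I(t)$, where $c>0$ depends only on $n$.
\item[\emph{(ii)}] If $I$ is infinite, then $f$ violates the KL condition at some point of $S$.
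\item[\emph{(iii)}] If $\varphi^{-1}(r)=O(r^l)$ as $r\to0$ for every $l\ge1$, then $f\in C^\infty(\RR^n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $i\ge0$ put
$$
r_i:=4^{-i}\varphi(t),\qquad a_i:=r_i/10,\qquad m_i:=\varphi^{-1}(r_i),\qquad\la_i:=m_i/r_i .
$$
Since $\varphi^{-1}$ is convex and vanishes at $0$, the sequence $\la_i$ is nonincreasing and has a limit $\la_\infty\ge0$. Let $\kappa:=16/c_0$ and $N_i:=\lfloor\log_\kappa(\la_{i-1}/\la_i)\rfloor$ for $i\ge1$, so that
\begin{align}\label{Ni}
\kappa^{N_i}\la_i\le\la_{i-1}<\kappa^{N_i+1}\la_i .
\end{align}
When $N_i\ge1$, Proposition \ref{prop}(ii) gives an $r_i$-regular chain $(x_{ik},u_{ik},\delta_i)$, $1\le k\le N_i$, with
\begin{align}\label{di}
N_i\delta_i=c_0r_iG(N_i,\omega_S(r_i)),\qquad c_0r_i/N_i\le\delta_i\le r_i .
\end{align}
We assign to $x_{ik}$ the level $\tau_{ik}:=2^{N_i-k+1}m_i$. By (\ref{Ni}), the intervals $(\tau_{ik}/2,\tau_{ik}]$ are disjoint subsets of $(m_i,m_{i-1}]$.

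We now define $f$. Fix a convex $\chi\in C^\infty(\RR)$ with $\chi(s)=0$ for $s\le0$ and $\chi(s)=2s-1$ for $s\ge1$. Then $0\le\chi'\le2$. For $i\ge1$ let
$$
v_i(x):=\sum_{k=1}^{N_i}\tau_{ik}\,\chi\Big(1+\frac{\ip{u_{ik}}{x-x_{ik}}}{\delta_i}\Big),
$$
with $v_i=0$ if $N_i=0$. This function is smooth, convex and nonnegative, and it vanishes on $S_{r_i/40}$ because the chain is $r_i$-regular. By (\ref{di}), the inequality $N2^N\le4^N-1$ and (\ref{Ni}),
\begin{align}\label{Lipv}
\|\nabla v_i\|\le\frac4{c_0}N_i2^{N_i}\la_i\le(\kappa^{N_i}-1)\la_i\le\la_{i-1}-\la_i .
\end{align}
For $i\ge0$ let $d_i$ be the convolution of $d(\cdot,S)$ with a standard even mollifier supported in $a_iB$. It is smooth, convex and $1$-Lipschitz, and $d(\cdot,S)\le d_i\le d(\cdot,S)+a_i$. Hence
$$
w_i:=a_i\,\chi(d_i/a_i-2)
$$
is smooth, convex, nonnegative and $2$-Lipschitz, and it vanishes on $S_{a_i}$. If $d(x,S)\ge r_i$, then $w_i(x)\ge2d(x,S)-5a_i\ge d(x,S)$. We set
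\begin{align}\label{f}
f:=\frac\eta{r_0}w_0+\la_\infty d(\cdot,S)+\sum_{i=1}^\infty\big[(\la_{i-1}-\la_i)w_i+v_i\big].
\end{align}
All terms vanish on $S$ and their Lipschitz constants are summable, so $f$ is real-valued and convex. If $d(x,S)\ge r_0$, then $f(x)\ge\eta$. If $r_{i+1}\le d(x,S)<r_i$ for some $i\ge0$, then
$$
f(x)\ge\Big(\la_\infty+\sum_{j>i}(\la_{j-1}-\la_j)\Big)d(x,S)=\la_id(x,S)\ge\varphi^{-1}(d(x,S)).
$$
Thus $f\in\F(S,\varphi)$.

Next we estimate $f$ and $\partial f$ at the points $x_{ik}\in S_{a_i}$. Fix $i\ge1$. The functions $w_j$ with $j\le i$ and $v_j$ with $j<i$ vanish on $S_{a_i}$. Since they are nonnegative, their gradients vanish there too. By (\ref{Lipv}), the sum of $\la_\infty d(\cdot,S)$ and the terms of (\ref{f}) with index $j>i$ is $3\la_i$-Lipschitz. Taking $v_i$ into account, we obtain
\begin{align}\label{small}
f\le3\la_{i-1}a_i<m_{i-1}\le t\quad\text{on }S_{a_i}.
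\end{align}
At $x_{ik}$ the first $k-1$ terms of $v_i$ vanish together with their gradients, by (\ref{chain}), and the $k$-th term equals $\tau_{ik}$. Therefore $f(x_{ik})\ge\tau_{ik}$ and
$$
d(0,\partial f(x_{ik}))\le\sum_{l=k}^{N_i}\frac{2\tau_{il}}{\delta_i}+3\la_i\le\frac{7\tau_{ik}}{\delta_i}.
$$
Suppose that $\psi\in\K(0,\eta')$, where $\eta'>m_{i-1}$, satisfies the inequality in (\ref{KL}) at all $x_{ik}$, $1\le k\le N_i$. By concavity, $\psi'(\tau_{ik})\ge\psi'(f(x_{ik}))\ge\delta_i/(7\tau_{ik})$. Hence
\begin{align}\label{block}
\psi(m_{i-1})-\psi(m_i)\ge\sum_{k=1}^{N_i}\frac{\tau_{ik}}2\psi'(\tau_{ik})\ge\frac{c_0}{14}\,r_iG(N_i,\omega_S(r_i)).
\end{align}

To compare the right hand side with $I(t)$, we use (\ref{Ni}) to write, for $i\ge1$,
$$
\ell_t(r_i)=1+2i+\sum_{j=1}^i\log_2\frac{\la_{j-1}}{\la_j}\le C\Big(i+\sum_{j=1}^iN_j\Big).
$$
For $j\le i$, Proposition \ref{prop}(iii) gives
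$$
r_iG(N_j,\omega_S(r_i))\le C\,4^{-(i-j)/p}\,r_jG(N_j,\omega_S(r_j)).
$$
Combining these two estimates with (\ref{disc}) and the subadditivity of $G$, we find
\begin{align}\label{Ibound}
I(t)\le C\sum_{i=1}^\infty r_i\Big(i+\sum_{j=1}^iG(N_j,\omega_S(r_i))\Big)
\le C\varphi(t)+C\sum_{j=1}^\infty r_jG(N_j,\omega_S(r_j)).
\end{align}

Now let $\psi$ desingularize $f$. By (\ref{block}), the last sum is at most $C\psi(t)$. Applying Theorem \ref{thm:id} at a point with $d(x,S)=a_1$ and using (\ref{small}) gives $\varphi(t)/40\le\psi(t)$. This proves (i).

Suppose that $f$ satisfies the KL condition at every point of $S$. Cover $S$ by finitely many of the corresponding balls and add their desingularizing functions. This gives $\eta'>0$, a neighborhood $U$ of $S$ and $\psi\in\K(0,\eta')$ such that the inequality in (\ref{KL}) holds on $U\cap\{0<f<\eta'\}$. By (\ref{small}), the estimate (\ref{block}) applies for all large $i$. So the last sum in (\ref{Ibound}) converges and $I$ is finite. This proves (ii).

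Under the assumption in (iii) we have $\la_\infty=0$. For $l\ge1$ the derivatives of order $l$ satisfy
$$
\|\nabla^lw_i\|\le C_l\,r_i^{1-l},\qquad
\|\nabla^lv_i\|\le C_l\,2^{N_i}m_i(N_i/r_i)^l\le C_l'\,\la_{i-1}r_i^{1-l},
$$
by (\ref{di}) and (\ref{Ni}), with constants independent of $i$. Since $\sum_i\la_{i-1}r_i^{1-l}<\infty$ for every $l$, the series (\ref{f}) can be differentiated termwise any number of times.
\end{proof}

The two theorems together decide when the implication in \cite[Theorem 2.1]{J2023} can be reversed, and at what cost.

\begin{corollary}\label{cor}
Let $S\subset\RR^n$ be nonempty, compact and convex, and let $\varphi\in\K(0,\eta)$.
\begin{enumerate}[leftmargin=0.9cm]
\item[\emph{(i)}] Every $f\in\F(S,\varphi)$ satisfies the KL condition at every point of $S$ if and only if $I$ is finite. For all $t\in(0,\eta)$, with $\inf\emptyset=\infty$,
$$
c\,I(t)\le\sup_{f\in\F(S,\varphi)}\ \inf\{\psi(t):\psi\text{ desingularizes }f\}\le C\,I(t).
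$$
\item[\emph{(ii)}] Let $n\ge2$. There is a constant $M$ such that every $f\in\F(S,\varphi)$ is desingularized by some $\psi\le M\varphi$ if and only if there is $a\in(0,1)$ with $\varphi(at)\le\varphi(t)/2$ for all $t\in(0,\eta)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) combines Theorems \ref{thm:upper} and \ref{thm:lower}. By the same theorems, $M$ exists if and only if $I/\varphi$ is bounded. We have $I(t)\ge\frac12\varphi(t)\,\ell_t(\varphi(t)/2)^{1-1/p}$ and $p>1$. So if $I/\varphi$ is bounded, then $\varphi^{-1}(\varphi(t)/2)\ge at$ for some $a\in(0,1)$ and all $t$. Conversely, this inequality gives $\ell_t(r_i)\le1+2i\log_2(1/a)$, and then $I/\varphi$ is bounded by (\ref{disc}).
\end{proof}

\begin{remark}
Convexity cannot be dropped from Theorem \ref{thm:upper}. The function $f(x)=x^2(2+\sin(1/x))$ on $\RR$, with $f(0)=0$, grows quadratically, but its critical points accumulate at $0$.
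\end{remark}

\section{\bf An application: thresholds determined by the dimension}

In this section $n\ge2$, and we ask what can be concluded when only $q:=\dim S$ is known. For small $r>0$ let
$$
\omega_0(r):=1,\qquad\omega_1(r):=\log(1/r),\qquad\omega_q(r):=r^{-(q-1)/2}\quad(q\ge2).
$$
For convex bodies, bounds of order $r^{-(n-1)/2}$ on the number of Macbeath regions are known, see \cite{AFM2017}. We include a proof of the version needed here.

\begin{lemma}\label{lem:om}
If $S\subset\RR^n$ is a compact convex set of dimension $q$, then $\omega_S(r)=O(\omega_q(r))$ as $r\to0$. If $S$ is a $q$-dimensional unit ball, then also $\omega_q(r)=O(\omega_S(r))$.
\end{lemma}

\begin{proof}
The case $q=0$ is trivial. For $q=n$ the upper bound follows from Proposition \ref{prop}(iii) and $\omega_S(2\diam S)=1$.

Let $1\le q<n$ and assume $S\subset\RR^q$. For $y\in S$, the set $T_r(y)\cap\RR^q$ is the set $T_r(y)$ computed within $\RR^q$. We may thus work in $\RR^q$, where we have to cover all of $S$. After a translation, $aB\subset S\subset bB$ for some $a,b>0$. Let $r\le a$ and $0\le s<1$, and put $S':=(1-s)S$ and $\rho:=r+as$. Then $S'+\rho B\subset S_r$. By Proposition \ref{prop}(iii) in $\RR^q$ and $\omega_{S'}(4b)=1$, we can cover $\bd S'$ by at most $C(b/\rho)^{(q-1)/2}$ sets $y+\frac12T'(y)$, where $y\in S'\subset S$ and
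$$
T'(y):=\{v:y\pm v\in S'+\tfrac\rho2B\}.
$$
Since $T'(y)+\frac\rho2B\subset T_r(y)$, the corresponding sets $y+\frac12T_r(y)$ cover $\bd S'+\frac\rho4B$. Hence they cover $(1-s')\bd S$ for $s\le s'\le s+\rho/(4b)$. We apply this with $s_0=0$, $\rho_j=r+as_j$ and $s_{j+1}=s_j+\rho_j/(4b)$, as long as $s_j<1$. Then $\rho_j=r(1+a/(4b))^j$, so all of $S$ is covered after $O(\log(1/r))$ steps. The number of sets used is $O(\sum_j\rho_j^{-(q-1)/2})=O(\omega_q(r))$.

For the lower bound, first let $S$ be the unit ball of $\RR^q$ with $q\ge2$. Suppose that $y+\frac12T_r(y)$ contains a point $z$ of the unit sphere of $\RR^q$. By (\ref{Mac}) and the parallelogram law, $\frac12T_r(y)\subset T_r(z)\subset\sqrt{2r+r^2}\,B$. So at least $c\,r^{-(q-1)/2}$ such sets are needed to cover this sphere, which lies in $\bd S$. For $q=1$, identify $S=\bd S$ with $[0,2]$. If $y\in S$ and $z\in S\cap(y+\frac12T_r(y))$, then $\frac12(y+r)\le z+r\le\frac32(y+r)$. Hence $\omega_S(r)\ge\log_3(1+2/r)$.
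\end{proof}

\begin{theorem}\label{thm:dim}
Let $n\ge2$, $0\le q\le n$ and $\varphi\in\K(0,\eta)$. Put $\ell(r):=|\log\varphi^{-1}(r)|$ and
$$
H(r):=\begin{cases}
\ell(r)^{\frac{n-1}{n+1}}&\text{if }q=0,\\[2pt]
\ell(r)^{\frac{n-1}{n+1}}\,|\log r|^{\frac2{n+1}}&\text{if }q=1,\\[2pt]
\ell(r)^{\frac{n-1}{n+1}}\,r^{-\frac1{n+1}}&\text{if }q=2,\\[2pt]
\ell(r)&\text{if }q\ge3 .
\end{cases}
$$
Then the following statements are equivalent.
\begin{enumerate}[leftmargin=0.9cm]
\item[\emph{(i)}] Every proper, lower semi-continuous, convex $f$ on $\RR^n$ with $\min f=0$ and $\dim S=q$ which satisfies (\ref{GEB}) at a point $\bar x\in S$ also satisfies the KL condition at $\bar x$.
\item[\emph{(ii)}] $H$ is integrable near $0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first check that (ii) is equivalent to the integrability of $G(\ell,\omega_q)$ near $0$. For $q\le2$ this holds because $\omega_q$ is integrable and
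$$
G(\ell,\omega_q)\le H=\ell^{1-1/p}\omega_q^{1/p}\le G(\ell,\omega_q)+\omega_q .
$$
For $q\ge3$ we have $\min\{\ell(r),1/r\}\le G(\ell(r),\omega_q(r))\le\ell(r)$ for small $r$. The function on the left is nonincreasing near $0$, so if it is integrable, it is $o(1/r)$. It then coincides with $\ell(r)$ near $0$, which proves the claim. Note also that, for fixed $t$, the ratio $\ell_t(r)/\ell(r)$ tends to $1/\log2$ as $r\to0$.

Assume (ii), and let $f$ satisfy (\ref{GEB}). Let $Q$ be a closed ball centered at $\bar x$ and contained in the ball from (\ref{GEB}). Let $\tilde f$ be equal to $f$ on $Q$ and to $\infty$ elsewhere. Its solution set $S\cap Q$ is compact and has dimension $q$. The projection onto $S$ is nonexpansive and fixes $\bar x$, so $d(x,S\cap Q)=d(x,S)$ for $x\in Q$. Thus $\tilde f\in\F(S\cap Q,\varphi)$. By Lemma \ref{lem:om}, the integral $I$ for $S\cap Q$ is finite. Since $\partial\tilde f=\partial f$ in the interior of $Q$, Theorem \ref{thm:upper} gives (i).

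If (ii) fails, take $S$ to be a $q$-dimensional unit ball. Then $I$ is infinite by Lemma \ref{lem:om}, and Theorem \ref{thm:lower}(ii) shows that (i) fails.
\end{proof}

\begin{remark}
By Fubini's theorem,
$$
\int_0^{\varphi(t)}\ell_t(r)\,dr=\varphi(t)+\frac1{\log2}\int_0^t\frac{\varphi(s)}s\,ds .
$$
For $q\ge3$, Theorem \ref{thm:dim} therefore shows that the sufficient condition of \cite[Theorem 30]{BDLM2010} is also necessary.

In an infinite-dimensional Hilbert space that condition is necessary even for $S=\{0\}$. Indeed, for an orthonormal sequence $(e_k)$, the triples $(re_k/10,e_k,r/20)$ form $r$-regular chains of every length. The proof of Theorem \ref{thm:lower}(i) and (ii) then applies with $c_0=1/20$, with $d_i(x)=(\|x\|^2+a_i^2)^{1/2}$, and with $G(a,b)$ replaced by $a$. Proposition \ref{prop}(iii) is not needed in this case.
\end{remark}

\begin{example}
For $\alpha>0$ and small $\eta$, the function $\varphi(t)=(\log(1/t))^{-1/\alpha}$ belongs to $\K(0,\eta)$. For $x\notin S$ the inequality in (\ref{GEB}) reads
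$$
f(x)\ge\exp\big(-d(x,S)^{-\alpha}\big).
$$
Here $\ell(r)=r^{-\alpha}$, and (\ref{Dini}) is finite only for $\alpha<1$. By Theorem \ref{thm:dim}, this bound forces the KL condition for all convex functions on $\RR^n$ with $\dim S=q$ if and only if
$$
\alpha<\frac{n+1}{n-1}\quad(q=0,1),\qquad\alpha<\frac n{n-1}\quad(q=2),\qquad\alpha<1\quad(q\ge3).
$$
At and above these thresholds, Theorem \ref{thm:lower} gives a convex function in $C^\infty(\RR^n)$ which satisfies the bound near $S$ and violates the KL condition.
\end{example}

\begin{thebibliography}{99}

\bibitem{AMST2004} S. Artstein, V. Milman, S. Szarek and N. Tomczak-Jaegermann, {\it On convexified packing and entropy duality}, Geom. Funct. Anal., 14 (2004), 1134--1141.

\bibitem{AFM2017} S. Arya, G. D. da Fonseca and D. M. Mount, {\it On the combinatorial complexity of approximating polytopes}, Discrete Comput. Geom., 58 (2017), 849--870.

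\bibitem{AC2017} D. Az\'e and J.-N. Corvellec, {\it Nonlinear error bounds via a change of function}, J. Optim. Theory Appl., 172 (2017), 9--32.

\bibitem{BDLM2010} J. Bolte, A. Daniilidis, O. Ley and L. Mazet, {\it Characterizations of {\L}ojasiewicz inequalities: subgradient flows, talweg, convexity}, Trans. Amer. Math. Soc., 362 (2010), 3319--3363.

\bibitem{BNPS2017} J. Bolte, T. P. Nguyen, J. Peypouquet and B. W. Suter, {\it From error bounds to the complexity of first-order descent methods for convex functions}, Math. Program., 165 (2017), 471--507.

\bibitem{BP2022} J. Bolte and E. Pauwels, {\it Curiosities and counterexamples in smooth convex optimization}, Math. Program., 195 (2022), 553--603.

\bibitem{ELR1970} G. Ewald, D. G. Larman and C. A. Rogers, {\it The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space}, Mathematika, 17 (1970), 1--20.

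\bibitem{J2023} Q. Jin, {\it On growth error bound conditions with an application to heavy ball method}, arXiv:2310.03947, 2023.

\bibitem{John1948} F. John, {\it Extremum problems with inequalities as subsidiary conditions}, in: Studies and Essays Presented to R. Courant, Interscience, New York, 1948, 187--204.

\bibitem{M1952} A. M. Macbeath, {\it A theorem on non-homogeneous lattices}, Ann. of Math., 56 (1952), 269--293.

\bibitem{N2004} Y. Nesterov, {\it Introductory Lectures on Convex Optimization}, Kluwer, Boston, 2004.

\bibitem{NN1994} Y. Nesterov and A. Nemirovskii, {\it Interior-Point Polynomial Algorithms in Convex Programming}, SIAM, Philadelphia, 1994.

\bibitem{WW2022} X. Wang and Z. Wang, {\it The exact modulus of the generalized concave Kurdyka-{\L}ojasiewicz property}, Math. Oper. Res., 47 (2022), 2765--2783.

\end{thebibliography}

\end{document}
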